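\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Trading Conservativeness for Computation in Predictive Safety Filters with State- and Action-Dependent Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The predictive safety filter of Li, Hu, Zhao and Liu verifies proposed inputs for the system $x^+=f(x,u)+g(x,u)d$ by second-order cone programming. Its guarantee is one-sided: accepted inputs are safe, but inputs with an arbitrarily large robustness reserve may be rejected. This paper gives a hierarchy of semidefinite tests that keeps the persistent safety guarantee and also satisfies a converse. Suppose that $f$ and $g$ are affine, the constraints are bounded polytopes, and $d$ ranges over a box in $\mathbb{R}^{n_d}$. For a horizon $T$, a factor $\kappa\ge2$ and a margin $0<\delta\le1/3$, let $N=Tn_d$, $\ell=\min\{N,\ln(1/\delta)\}$ and $\Gamma=N/\kappa^2+\sqrt{N\ell}/\kappa$. Our test accepts every input after which some causal controller meets all constraints with relative margin $\delta$ against disturbances $\kappa$ times larger. Its running time is $(N+1)^{O(\Gamma)}$ times a polynomial in the input length. In particular, the factor $\kappa=7\sqrt{N\ell}$ is achieved in polynomial time, for any numbers of states, inputs and constraints. For fixed $n_d$ and sufficiently small margins, the power of $T$ in this factor is optimal unless ${\rm P}={\rm NP}$, and the power of $T$ in $\Gamma$ is optimal under the exponential time hypothesis. For smooth nonlinear systems the safety guarantee remains valid, and the converse holds within tubes where the disturbance dominates the second-order remainder.
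\end{abstract}

\section{Introduction}

A predictive safety filter lets a proposed input through when it can exhibit a backup controller that returns the system to a terminal safe set \cite{wabersich}. Such a filter is judged by how many safe inputs it lets through and by how much computation it needs.

The two criteria are particularly hard to reconcile when the disturbance multiplies the state and the input. Even if $f$ and $g$ are affine, the state at time $k$ under linear feedback is a polynomial of degree up to $k$ in past disturbances, with exponentially many coefficients. Optimizing over the full tree of extreme disturbances, as in min-max feedback control \cite{scokaert}, is then exact but has exponential size. Tractable methods replace the products of disturbances and states by simpler bounds.

Li et al. \cite{li} follow the second route. A learned reach-avoid policy supplies a nominal trajectory, and a second-order cone program (SOCP) computes a tube around it. Their main guarantee \cite[Theorems 4 and 5]{li} says that the SOCP bounds the worst-case reach-avoid value from above, so the filter is persistently safe. It gives no condition under which a safe input must be accepted. Section \ref{sec:example} shows that the SOCP can reject inputs that tolerate any prescribed multiple of the actual disturbance.

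\textbf{Contribution}: We strengthen this guarantee to a two-sided one and determine its computational price. The new test has an even parameter $r$. It stores the closed-loop response explicitly up to degree $r$, and represents all higher degrees by one matrix per timestep. Every level of the test is sound (Theorem \ref{thm:sound}).

For affine $f,g$, bounded polytopic constraints and a box of disturbances, every level $r\ge11\Gamma$ is also complete against all causal controllers, up to the factor $\kappa$ and the margin $\delta$ (Theorem \ref{thm:complete}). The test runs in time polynomial in the input length and the number of monomials of degree at most $r$ (Theorem \ref{thm:time}). With $n_d$ fixed, polynomial time therefore suffices for $\kappa=O(\sqrt T)$ at constant margin, and for $\kappa=O(T)$ at any positive margin. No stability or controllability assumption is needed.

Theorem \ref{thm:filter} gives the resulting filter, with a local converse for nonlinear systems under the domination condition (\ref{eq:dominate}). Theorem \ref{thm:hard} and Corollary \ref{cor:exp} show that, for small enough margins and under standard complexity assumptions, no test of any kind improves the powers of $T$ in this trade-off.

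\textbf{Notation}: A multi-affine polynomial in $w\in\mathbb{R}^N$ is written as $y(w)=\sum_Sy_Sw^S$, where $S$ ranges over sets of coordinates and $w^S=\prod_{i\in S}w_i$. It is determined by its values on $\{\pm1\}^N$, and its minimum over $[-1,1]^N$ is attained there. Its part of degree at most $r$ is $y^{\le}$. The symbol $\E$ denotes the average over $\omega\in\{\pm1\}^N$, so that $y_S=\E[y(\omega)\omega^S]$. The pseudoinverse of $A$ is $A^\dagger$.

\section{Related Work}

We review tube methods, approximation guarantees, the sources of our techniques, and hardness results.

\textbf{Tube-based Verification}: Kothare et al. treat polytopic model uncertainty with invariant ellipsoids \cite{kothare}. Chen et al. absorb it into a filtered additive disturbance within system level synthesis \cite{chen}. Leeman et al. treat linearization errors in a similar way \cite{leeman}, and Fang and Chou accelerate that approach on graphics processors \cite{fang}. These works give sufficient conditions for safety. Yun et al. report experiments in which a learned backup policy covers most of the maximal invariant set \cite{yun}.

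\textbf{Approximation Guarantees}: Bertsimas and Goyal prove a square-root bound for affine policies in two-stage covering problems \cite{goyal}. Thom\"a et al. obtain multistage bounds for piecewise affine policies \cite{thoma}. Both works place the uncertainty in the right-hand side, and the latter lists uncertain recourse matrices among its limitations. Ben-Tal et al. approximate the best affine policy under uncertain recourse \cite{bental}. The closest method to ours is that of Bertsimas et al., who combine polynomial policies with sums of squares for additive disturbances \cite{iancu}. We know of no earlier a priori trade-off against all causal controllers for the problem studied here.

\textbf{Moments and Polynomial Certificates}: Deriving worst-case robustness from second moments under multiplicative noise is an idea of Bernstein \cite{bernstein}, developed further by Gravell et al. \cite{gravell}. We apply it to the high-degree part of the response, together with the standard recovery of a feedback gain from a moment matrix. Our certificate is built by averaging against a kernel, a method used on the Boolean cube by Slot and Laurent \cite{slot}. Lee et al. use truncated exponential series to obtain low-degree sums of squares \cite{lrs}. The scale $\sqrt{N\ell}$ also appears in the work of Defant et al. on Bohr radii of the cube \cite{defant}.

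\textbf{Hardness of Robustness Analysis}: Fu proves inapproximability of the real structured singular value \cite{fu}, and Tsitsiklis and Blondel do so for the joint spectral radius \cite{tsitsiklis}. Our reduction tracks the horizon, the margin and the disturbance factor together. It detects a small bias by accumulating rotations, a device also found in the quantum automata of Aaronson and Drucker \cite{aaronson}.

\section{Background}

\subsection{The SOCP Safety Filter}

The system of \cite{li} is
\begin{equation}\label{eq:system}
x_{k+1}=F(x_k,u_k,d_k)=f(x_k,u_k)+g(x_k,u_k)d_k,\qquad d_k\in\mathcal D\subset\mathbb{R}^{n_d},
\end{equation}
with smooth $f,g$ and polytopic constraints $x_k\in\mathcal X\subset\mathbb{R}^{n_x}$ and $u_k\in\mathcal U$. A terminal controller $\pi_{\rm terminal}$ keeps every trajectory that starts in a polytope $\mathcal R\subseteq\mathcal X$ inside $\mathcal X$.

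Given a state $\bar x$ and a proposed input $\bar u$, a learned policy generates a nominal trajectory $(z_k,v_k)$ with $(z_0,v_0)=(\bar x,\bar u)$. The SOCP encloses the disturbance term and the linearization error at each step in an axis-aligned box. If its value is nonpositive, it returns a controller that respects the constraints and attains $x_T\in\mathcal R$ for all disturbances \cite[Theorem 4]{li}.

\subsection{Tools from Analysis and Complexity}

\begin{lemma}[hypercontractivity {\cite[Ch.~9]{odonnell}}]\label{lem:hyper}
For every multi-affine $Y$ and every $0\le\vartheta\le1$,
\[
\Big(\sum_S\vartheta^{|S|}Y_S^2\Big)^{1/2}\le\big(\E|Y|^{1+\vartheta}\big)^{1/(1+\vartheta)}.
\]
\end{lemma}

\begin{lemma}[optimization from membership {\cite[Sec.~4.3]{gls}}]\label{lem:gls}
Let a compact convex set be given by a weak membership oracle, a rational ball inside it, and a rational ball containing it. A point of the set that minimizes a rational linear function to within $\epsilon$ can be found in oracle time polynomial in the dimension, the encoding length and $\log(1/\epsilon)$.
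\end{lemma}

\begin{lemma}[quasilinear PCP theorem \cite{dinur}]\label{lem:pcp}
There are a rational constant $0<\epsilon_0<1$ and a polynomial-time map from 3-CNF formulas with $M$ clauses to 3-CNF formulas with at most $M(\log M)^{O(1)}$ variables and clauses, with the following properties. The map preserves satisfiability. If the input is unsatisfiable, every assignment violates at least an $\epsilon_0$ fraction of the output clauses.
\end{lemma}

We call the outputs of this map \emph{gap formulas}. We use the exponential time hypothesis (ETH) in the form that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ \cite{ipz}.

\section{Problem Formulation and Algorithm Design}

\subsection{Problem Formulation and Motivation}

Assume that $\mathcal X$ and $\mathcal U$ are bounded and that $\mathcal D$ is a box. After absorbing its center and side lengths into $f$ and $g$, we have $\mathcal D=[-1,1]^{n_d}$. Write $e_k=(x_k,u_k)$ for $k<T$ and $e_T=x_T$. The pair $e_0=(\bar x,\bar u)\in\mathcal X\times\mathcal U$ is given. Verification uses a model
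\begin{equation}\label{eq:model}
x_{k+1}=M_{k,0}e_k+b_{k,0}+\sum_{j=1}^qw_{k,j}\,(M_{k,j}e_k+b_{k,j}),\qquad w_k\in[-1,1]^q,
\end{equation}
with constraints $e_k\in\mathcal Z_k$ for $1\le k\le T$. Each $\mathcal Z_k$ is a nonempty bounded polytope, and $\mathcal Z_T=\mathcal R$. Let $N=Tq$ and $w=(w_0,\dots,w_{T-1})\in\mathbb{R}^N$.

If $f$ and $g$ are affine, the model is the system itself, with $q=n_d$ and $\mathcal Z_k=\mathcal X\times\mathcal U$ for $k<T$.

Otherwise, let $f_k,g_k$ be the first-order Taylor polynomials of $f,g$ at $(z_k,v_k)$. For $1\le k<T$, let $\mathcal Z_k$ be the intersection of $\mathcal X\times\mathcal U$ with a chosen box around $(z_k,v_k)$. Let $\mathcal N_k$ be a box centered at zero such that
\begin{equation}\label{eq:remainder}
F(e,d)-f_k(e)-g_k(e)d\in\mathcal N_k\qquad\forall e\in\mathcal Z_k,\ d\in\mathcal D.
\end{equation}
Curvature bounds such as those of \cite{leeman,li} provide these boxes. At time zero we take $\mathcal Z_0=\{e_0\}$ and $\mathcal N_0=\{0\}$. The model is $x_{k+1}\in f_k(e_k)+g_k(e_k)\mathcal D+\mathcal N_k$, which has the form (\ref{eq:model}) with $q=n_d+n_x$.

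List the inequalities of $\mathcal Z_1,\dots,\mathcal Z_T$ as
\[
y_i:=h_i-a_i^\top e_{k(i)}\ge0,\qquad i=1,\dots,n_c,
\]
where $k(i)$ is the timestep of inequality $i$. We scale each inequality so that its slack $y_i$ is at most one on $\mathcal Z_{k(i)}$.

\begin{definition}[recoverability]
The pair $e_0$ is \emph{$(\kappa,\delta)$-recoverable} for the model if some controller ensures $y_i\ge\delta$ for all $i$ and all $w\in[-\kappa,\kappa]^N$. A controller may choose $u_k$, $k\ge1$, as any function of $x_0,\dots,x_k$. Recoverability for the system (\ref{eq:system}) is defined in the same way, with $d_k\in\kappa\mathcal D$.
\end{definition}

A sound test accepts only $(1,0)$-recoverable pairs. We seek a sound test that accepts all $(\kappa,\delta)$-recoverable pairs. Throughout, the design parameters satisfy $\kappa\ge2$ and $0<\delta\le1/3$, and we put
\begin{equation}\label{eq:Gamma}
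\ell=\min\{N,\ln(1/\delta)\}\ge1,\qquad
\Gamma=\frac N{\kappa^2}+\frac{\sqrt{N\ell}}{\kappa},\qquad
\sigma=\frac{\delta\,8^{-N}}{20}.
\end{equation}

\subsection{Algorithm Design}

Algorithm \ref{alg} keeps the switching logic of \cite{li} and adds the test of Section \ref{sec:verify}. Since it also tries the SOCP, it accepts every pair that the original filter accepts. As in \cite{li}, the first pair is assumed to be accepted.

\begin{algorithm}[ht]
\caption{Safety filter with a conservativeness guarantee}\label{alg}
\For{each timestep}{
Observe $\bar x$ and the proposed input $\bar u$, and form the model (\ref{eq:model}).

\uIf{$(\bar x,\bar u)\in\mathcal X\times\mathcal U$, and the SOCP or the test of Theorem \ref{thm:time} accepts}{Store the returned backup controller and apply $\bar u$.}
\uElseIf{fewer than $T$ steps have passed since the last acceptance}{Apply the stored backup controller.}
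\Else{Apply $\pi_{\rm terminal}(\bar x)$.}
}
\end{algorithm}

\section{Online Safety Verification}\label{sec:verify}

We first write a convex program of exponential size and compress it without changing its value. We then prove soundness, completeness and the running time.

\subsection{Compressing the System Response}

Fix an even integer $r\ge2$ and let $\tau=r/(2N)$. For a multi-affine polynomial $y$, define $\|y\|_\tau^2=\sum_S\tau^{-|S|}y_S^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
y(w)^2\le(1+\tau)^N\|y\|_\tau^2\qquad\forall w\in[-1,1]^N.
\end{equation}
Let $\mathcal P_r$ be the cone of polynomials
\[
p(w)=\sum_{|S|,|S'|\le r/2}G_{S,S'}\,w^{S\triangle S'},\qquad G\succeq0.
\]
These are the multi-affine polynomials that agree on $\{\pm1\}^N$ with a sum of squares of polynomials of degree at most $r/2$. Each has degree at most $r$, is nonnegative on $[-1,1]^N$, and satisfies $p_\emptyset=\operatorname{tr}G$.

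\begin{definition}[system response]
A \emph{response} is a sequence of multi-affine vector polynomials $e_k(w)$ that starts at $e_0$ and satisfies (\ref{eq:model}) identically, with $e_k$ depending only on $w_0,\dots,w_{k-1}$.
\end{definition}

In coefficients, (\ref{eq:model}) says that for every set $S$ of coordinates from times before $k$,
\begin{equation}\label{eq:coef}
x_{k+1,S}=M_{k,0}e_{k,S}+b_{k,0}\mathbf 1_{S=\emptyset},\qquad
x_{k+1,S\cup\{(k,j)\}}=M_{k,j}e_{k,S}+b_{k,j}\mathbf 1_{S=\emptyset},
\end{equation}
and that all other coefficients of $x_{k+1}$ vanish. Along a response, each slack $y_i$ is a multi-affine polynomial. For a vector $s\in(0,\infty)^{n_c}$ of scales, consider
\begin{equation}\label{eq:full}
\begin{aligned}
\Phi_r(s)=\inf\ &V\quad\text{over responses, }p_i\in\mathcal P_r,\ c_i\in\mathbb{R},\ V\in\mathbb{R},\\
\text{s.t. }&s_i+\frac{(1+\tau)^N}{s_i}\,\|y_i+V-c_i-p_i\|_\tau^2\le2c_i\qquad\forall i.
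\end{aligned}
\end{equation}

To compress this program, define the \emph{tail matrices} of a response as $\Sigma_k=\sum_{|S|>r}\tau^{-|S|}e_{k,S}e_{k,S}^\top$. By (\ref{eq:coef}), the state block of $\Sigma_{k+1}$ is $\Sigma_{k+1}^{xx}=\mathcal M_k(\Sigma_k,e_k^\le)$, where
\[
\mathcal M_k(\Sigma,e^\le)=M_{k,0}\Sigma M_{k,0}^\top+\frac1\tau\sum_{j=1}^qM_{k,j}\Big(\Sigma+\tau^{-r}\sum_{|S|=r}e_Se_S^\top\Big)M_{k,j}^\top .
\]
The compressed program minimizes $V$ over the coefficients $e_{k,S}$ with $|S|\le r$, symmetric matrices $\Sigma_1,\dots,\Sigma_T$, polynomials $p_i\in\mathcal P_r$ and scalars $c_i,V$. With $\Sigma_0=0$, its constraints are
\begin{subequations}\label{eq:sdp}
\begin{align}
&\text{the coefficients of $x_{k+1}^\le$ are given by (\ref{eq:coef})}&&\forall k<T,\\
&\Sigma_{k+1}\succeq0,\qquad\Sigma_{k+1}^{xx}\succeq\mathcal M_k(\Sigma_k,e_k^\le)&&\forall k<T,\label{eq:lmi}\\
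&s_i+\nu_i/s_i\le2c_i&&\forall i,\label{eq:row}
\end{align}
\end{subequations}
where
\[
\nu_i=(1+\tau)^N\big(\|y_i^\le+V-c_i-p_i\|_\tau^2+a_i^\top\Sigma_{k(i)}a_i\big).
\]
By Schur complements, this is a semidefinite program for each fixed $s$. Its size is polynomial in the size of the model and in $n_r=\sum_{j\le r}\binom Nj$. A feasible point defines the backup controller
\begin{equation}\label{eq:controller}
u_k=u_k^\le(w)+K_k\big(x_k-x_k^\le(w)\big),\qquad K_k=\Sigma_k^{ux}(\Sigma_k^{xx})^\dagger .
\end{equation}

\begin{lemma}[lossless compression]\label{lem:compress}
Every feasible point of (\ref{eq:full}) gives a feasible point of (\ref{eq:sdp}) with the same $V$. Conversely, for every feasible point of (\ref{eq:sdp}), the response generated by (\ref{eq:controller}) is feasible for (\ref{eq:full}) with the same $p_i,c_i,V$. Hence both programs have value $\Phi_r(s)$. Moreover, $\Phi_r$ is convex.
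\end{lemma}

\begin{proof}
The polynomial $V-c_i-p_i$ has degree at most $r$. So for any response with tail matrices $\widetilde\Sigma_k$,
\begin{equation}\label{eq:split}
\|y_i+V-c_i-p_i\|_\tau^2=\|y_i^\le+V-c_i-p_i\|_\tau^2+a_i^\top\widetilde\Sigma_{k(i)}a_i .
\end{equation}
Taking $\Sigma_k=\widetilde\Sigma_k$ proves the first claim.

For the converse, the controller (\ref{eq:controller}) generates a response, because step $k$ multiplies earlier polynomials only by the new variables $w_{k,j}$. By (\ref{eq:coef}) and induction, the low-degree part of this response is the prescribed $e_k^\le$. Its high-degree coefficients satisfy $u_{k,S}=K_kx_{k,S}$.

We show by induction that its tail matrices obey $\widetilde\Sigma_k\preceq\Sigma_k$. Both vanish at $k=0$. If the claim holds at $k-1$, then (\ref{eq:lmi}) and the monotonicity of $\mathcal M_{k-1}$ in its first argument give $\widetilde\Sigma_k^{xx}\preceq\Sigma_k^{xx}$. This finishes the case $k=T$. For $k<T$,
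\[
\widetilde\Sigma_k=\begin{bmatrix}I\\K_k\end{bmatrix}\widetilde\Sigma_k^{xx}\begin{bmatrix}I\\K_k\end{bmatrix}^\top
\preceq\begin{bmatrix}I\\K_k\end{bmatrix}\Sigma_k^{xx}\begin{bmatrix}I\\K_k\end{bmatrix}^\top\preceq\Sigma_k,
\]
where the last step is the Schur complement inequality for $\Sigma_k\succeq0$. Now (\ref{eq:split}) and (\ref{eq:row}) give feasibility for (\ref{eq:full}).

Finally, responses form an affine space, and the function $\|y\|_\tau^2/s_i$ is jointly convex. Thus (\ref{eq:full}) is jointly convex in $s$ and its decision variables, and partial minimization shows that $\Phi_r$ is convex.
\end{proof}

\subsection{Soundness and Completeness}

The controller (\ref{eq:controller}) needs only state measurements. After observing $x_{k+1}$, it solves a linear program to find some $w_k\in[-1,1]^q$ satisfying (\ref{eq:model}). Any solution may be used.

\begin{theorem}[worst-case constraint satisfaction]\label{thm:sound}
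Take any $s>0$ and any feasible point of (\ref{eq:sdp}). Under (\ref{eq:controller}), the model satisfies $y_i(w)\ge-V$ for all $i$ and all $w\in[-1,1]^N$. If $V\le0$, every closed-loop trajectory of the system (\ref{eq:system}) satisfies the same bounds. In particular, it respects the state and input constraints and attains $x_T\in\mathcal R$.
\end{theorem}

\begin{proof}
Let $\rho_i=y_i+V-c_i-p_i$ along the closed-loop response. By (\ref{eq:CS}), the arithmetic--geometric mean inequality and Lemma \ref{lem:compress},
\[
|\rho_i(w)|\le(1+\tau)^{N/2}\|\rho_i\|_\tau\le c_i .
\]
Therefore $y_i+V=p_i+c_i+\rho_i\ge0$ on $[-1,1]^N$.

Now let $V\le0$. Suppose that up to time $k$ the system trajectory is a closed-loop model trajectory for the reconstructed $w_0,\dots,w_{k-1}$. Then $e_k\in\mathcal Z_k$ by the first part. By (\ref{eq:remainder}), the next state satisfies (\ref{eq:model}) for some $w_k\in[-1,1]^q$. Induction completes the proof.
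\end{proof}

The next theorem is the central result. Shrinking the disturbance replaces each slack by its average against an exponential kernel. We show that a short Taylor expansion of this kernel supplies the sum of squares, while the remaining terms are small in the norm $\|\cdot\|_\tau$.

\begin{theorem}[completeness against all causal controllers]\label{thm:complete}
Suppose that $e_0$ is $(\kappa,\delta)$-recoverable for the model (\ref{eq:model}), with $\kappa\ge2$ and $0<\delta\le1/3$. For every even $r\ge11\Gamma$, there is $s\in[\sigma,1]^{n_c}$ with $\Phi_r(s)\le-\sigma$. In particular, $r=2$ suffices when $\kappa\ge7\sqrt{N\ell}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the response.} Run the recovering controller against $w=\kappa\omega$ for each $\omega\in\{\pm1\}^N$. Let $\hat e_k(\omega)$ be the multi-affine interpolant of the resulting trajectories, and put $e_k(w)=\hat e_k(w/\kappa)$. This polynomial depends only on $w_0,\dots,w_{k-1}$. The two sides of (\ref{eq:model}) are then multi-affine and agree on $\{\pm\kappa\}^N$, so $(e_k)$ is a response.

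We use this one response for all constraints. Fix a constraint and drop its index. Let $Y(\omega)=y(\kappa\omega)$ and $\bar Y=\E Y$. On $\{\pm1\}^N$ we have $\delta\le Y\le1$. Hence $Y\le\bar Y/\delta$ and $Y\le2^N\bar Y$, which together give
\begin{equation}\label{eq:density}
0\le Y\le{\rm e}^\ell\,\bar Y .
\end{equation}
Let $\lambda=\operatorname{artanh}(1/\kappa)$. Since $\kappa\ge2$, we have $\lambda\le1.1/\kappa$. For $w\in\{\pm1\}^N$ and $t=\omega^\top w$, interpolation gives
\begin{equation}\label{eq:kernel}
y(w)=\E\Big[Y(\omega)\prod_{j=1}^N\big(1+\omega_jw_j/\kappa\big)\Big]=\frac{\E[Y{\rm e}^{\lambda t}]}{\cosh^N\lambda}.
\end{equation}

\emph{Step 2: a second-moment bound.} Let $v$ be a unit vector and let $\xi$ be a standard normal variable. From $\cosh z\le{\rm e}^{z^2/2}$,
\[
\E\,{\rm e}^{(v^\top\omega)^2/4}=\E_\xi\E\,{\rm e}^{\xi v^\top\omega/\sqrt2}\le\E_\xi\,{\rm e}^{\xi^2/4}=\sqrt2 .
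\]
Jensen's inequality for the probability density $Y/\bar Y$, together with (\ref{eq:density}), yields
\[
\E[Y(v^\top\omega)^2]/\bar Y\le4\ln(\sqrt2\,{\rm e}^\ell)\le5.4\,\ell .
\]
Thus $H:=5.4\,\ell\,\bar YI-\E[Y\omega\omega^\top]$ is positive semidefinite.

\emph{Step 3: the sum of squares.} Put $t_0=\sqrt{12N\ell}$, $\varepsilon={\rm e}^{-\lambda t_0}$ and $Q(z)=\sum_{j\le r}z^j/j!$. Since $r$ is even, Taylor's theorem gives $Q(z)\ge{\rm e}^z$ for $z\le0$. Also $Q(z)\ge1$ for $z\ge0$. Consider
\[
\varphi(t)=Q(\lambda t)-\varepsilon\,(1-t^2/t_0^2).
\]
For $|t|\le t_0$ we have $Q(\lambda t)\ge\varepsilon$. For $|t|>t_0$ the subtracted term is negative. So $\varphi\ge0$ on $\mathbb{R}$. A nonnegative univariate polynomial of degree at most $r$ is a sum of squares of polynomials of degree at most $r/2$.

Using $w^\top w=N$, we can rewrite (\ref{eq:kernel}) on $\{\pm1\}^N$ as
\begin{equation}\label{eq:decomp}
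(\cosh^N\lambda)\,y(w)=\Big(\E[Y\varphi(t)]+\frac{\varepsilon}{t_0^2}w^\top Hw\Big)+0.55\,\varepsilon\bar Y+\rho(w),
\end{equation}
where $\rho$ is the multi-affine interpolant of $\E[Y({\rm e}^{\lambda t}-Q(\lambda t))]$. Because $Y\ge0$ and $H\succeq0$, the term in large parentheses defines an element of $\mathcal P_r$.

\emph{Step 4: the residual.} For $z\in\{\pm1\}^N$, expand
\[
\sum_{j>r}\frac{\lambda^j(z_1+\dots+z_N)^j}{j!}=\sum_S\chi_Sz^S .
\]
Substituting $z_j=\omega_jw_j$ shows that $\rho_S=\chi_SY_S$. Every power of $z_1+\dots+z_N$ has nonnegative coefficients in this basis, and $\lambda^j\le2^{-r-1}(2\lambda)^j$ for $j>r$. We may therefore compare coefficients with those of ${\rm e}^{2\lambda\sum_jz_j}=\prod_j(\cosh2\lambda+z_j\sinh2\lambda)$. This gives
\[
0\le\chi_S\le2^{-r-1}\cosh^N(2\lambda)\tanh^{|S|}(2\lambda)\le2^{-r-1}{\rm e}^{2\lambda^2N}(2\lambda)^{|S|}.
\]

Write $\Gamma_1=N/\kappa^2$ and $\Gamma_2=\sqrt{N\ell}/\kappa$, and let $\vartheta=4\lambda^2/\tau=8\lambda^2N/r$. Since $r\ge11(\Gamma_1+\Gamma_2)$,
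\[
\vartheta\le9.68\,\Gamma_1/r<1,\qquad\vartheta\ell\le9.68\,\Gamma_2^2/r\le0.88\,\Gamma_2 .
\]
By (\ref{eq:density}), $\E Y^{1+\vartheta}\le{\rm e}^{\vartheta\ell}\bar Y^{1+\vartheta}$. Lemma \ref{lem:hyper} and the bound $(1+\tau)^{N/2}\le{\rm e}^{r/4}$ now give
\[
(1+\tau)^{N/2}\|\rho\|_\tau\le2^{-r-1}\exp\big(r/4+2\lambda^2N+\vartheta\ell\big)\,\bar Y .
\]
We have $2\lambda^2N\le2.42\,\Gamma_1$ and $\lambda t_0\le3.82\,\Gamma_2$, so
\[
r/4+2\lambda^2N+\vartheta\ell+\lambda t_0\le r/4+4.7\,\Gamma\le0.68\,r\le r\ln2 .
\]
Consequently,
\begin{equation}\label{eq:residual}
(1+\tau)^{N/2}\|\rho\|_\tau\le\varepsilon\bar Y/2 .
\end{equation}

\emph{Step 5: feasibility.} Let $\zeta=\varepsilon\bar Y/\cosh^N\lambda$. From $\lambda\le0.55$, $t_0\le\sqrt{12}\,N$ and $\cosh\lambda\le2/\sqrt3$, we obtain $20\sigma=\delta8^{-N}\le\zeta\le1$. Choose $V=-\sigma$ and $c=s=\zeta/2$. Let $p$ be the parenthesized term of (\ref{eq:decomp}) divided by $\cosh^N\lambda$, plus the nonnegative constant $\zeta/20-\sigma$. Then $p\in\mathcal P_r$ and
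\[
y+V-c-p=\rho/\cosh^N\lambda .
\]
By (\ref{eq:residual}), $(1+\tau)^N\|y+V-c-p\|_\tau^2\le c^2$, which gives the constraint of (\ref{eq:full}). The response and $V$ are the same for all constraints, so $\Phi_r(s)\le-\sigma$.

Finally, $\kappa\ge7\sqrt{N\ell}$ implies $\Gamma\le1/49+1/7<2/11$.
\end{proof}

\subsection{Computation and Persistent Safety}

The scales $s$ in Theorem \ref{thm:complete} depend on the unknown recovering controller. The convexity of $\Phi_r$ lets us search for them.

\begin{theorem}[running time]\label{thm:time}
Let the model, $\kappa$ and $\delta$ have rational data of total encoding length $\mathsf L\ge N$. Fix an even $r$ with $11\Gamma\le r\le11\Gamma+3$. There is a deterministic test with the following properties.
\begin{enumerate}
\item When it accepts, it returns a feasible point of (\ref{eq:sdp}) with $V\le0$.
\item It accepts every pair that is $(\kappa,\delta)$-recoverable for the model.
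\item It runs in time $(\mathsf Ln_r)^{O(1)}\le\mathsf L^{O(1)}(N+1)^{O(\Gamma)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a number \emph{moderate} if its absolute value has an explicit bound $2^{(\mathsf Ln_r)^{O(1)}}$, uniformly in $s\in[\sigma,1]^{n_c}$. Eliminate the state coefficients using (\ref{eq:coef}). The remaining variables are the input coefficients, the matrices $\Sigma_k$, the Gram matrices $G_i$ of the $p_i$, the $c_i$, and $V$. No equality constraints remain, and feasibility of a rational point can be checked exactly in polynomial time.

We first find an inner ball. Set the free input coefficients to zero and take $G_i=I$. Choose the $\Sigma_{k+1}$ successively as block diagonal matrices, with state block $\mathcal M_k(\Sigma_k,e_k^\le)+I$ and input block $I$. Set every $c_i$ and $V$ equal to a common value $V_0$. The $\nu_i$ are moderate and do not depend on $V_0$. Hence a moderate $V_0>0$ satisfies (\ref{eq:row}) with slack one. The constraints are quadratic with moderate coefficients, so they hold on a ball around this point whose inverse radius is moderate. We add the constraint $V\le V_0+1$, which does not change the optimal value.

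Next we bound the feasible set. By Theorem \ref{thm:sound}, the closed-loop response satisfies $a_i^\top e_{k(i)}\le h_i+V_0+1$ on the cube. Since the $\mathcal Z_k$ are bounded rational polytopes, the values of the response are moderate. So are its coefficients, which are averages of signed values. Also $V\ge-1$, because slacks are at most one on $\mathcal Z_k$.

From (\ref{eq:row}) we have $c_i\ge0$ and $\nu_i\le2c_i$. The constant coefficient of $y_i^\le+V-c_i-p_i$ has absolute value at most $\sqrt{\nu_i}$, so
\[
c_i+\operatorname{tr}G_i\le y_{i,\emptyset}+V+\sqrt{2c_i}.
\]
Thus $c_i$, $G_i$ and $\nu_i$ are moderate. Finally, $a_i^\top\Sigma_{k(i)}a_i\le\nu_i$, and the normals of a bounded polytope span its ambient space. Hence the $\Sigma_k$ are moderate as well.

Lemma \ref{lem:gls} therefore computes a feasible point within any tolerance $\epsilon$ of $\Phi_r(s)$, in time polynomial in $\mathsf L$, $n_r$, $\log(1/\epsilon)$ and the length of $s$. This provides a weak membership oracle for
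\[
\{(s,t):s\in[\sigma,1]^{n_c},\ \Phi_r(s)\le t\le V_0+2\}.
\]
This set is compact and convex by Lemma \ref{lem:compress}. It has explicit inner and outer balls because $-1\le\Phi_r\le V_0$. A second application of Lemma \ref{lem:gls} minimizes $\Phi_r$ over $[\sigma,1]^{n_c}$ to within $\sigma/3$.

For the resulting $s$, compute a feasible point with $V\le\Phi_r(s)+\sigma/3$, and accept if $V\le0$. For a recoverable pair, Theorem \ref{thm:complete} gives $V\le-\sigma/3$. The stated running time follows from $n_r\le(N+1)^r$.
\end{proof}

\begin{theorem}[persistent safety with guaranteed acceptance]\label{thm:filter}
Assume that Algorithm \ref{alg} accepts its first pair.
\begin{enumerate}
\item The system (\ref{eq:system}) satisfies $x_k\in\mathcal X$ for all $k\ge0$ and all disturbances in $\mathcal D$.
\item If $f$ and $g$ are affine, the algorithm accepts every pair that is $(\kappa,\delta)$-recoverable for the system.
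\item For smooth $f$ and $g$, suppose that the model formed at a pair satisfies
\begin{equation}\label{eq:dominate}
\mathcal N_k\subseteq\tfrac12\,g_k(e)\mathcal D\qquad\forall k<T,\ e\in\mathcal Z_k .
\end{equation}
If the pair is $(3\kappa,\delta)$-recoverable for the system, with respect to the tube constraints $\mathcal Z_k$, then the algorithm accepts it.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows by the switching argument of \cite{li}. At any time, consider the most recent acceptance. Since then, the stored controller has acted for at most $T$ steps. It keeps the state in $\mathcal X$ and reaches $\mathcal R$ at step $T$, by Theorem \ref{thm:sound} or \cite[Theorem 4]{li}. Any further steps use $\pi_{\rm terminal}$ and are safe by assumption.

The second claim follows from Theorem \ref{thm:time}, because the model is exact.

For the third, fix $k<T$ and $e\in\mathcal Z_k$. Let $\kappa'=3\kappa$, $\mathcal G=g_k(e)\mathcal D$ and $\mathcal F=F(e,\kappa'\mathcal D)-f_k(e)$. The remainder $\varrho(d)$ on the left of (\ref{eq:remainder}) is affine in $d$. Hence for $d\in\mathcal D$,
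\[
\varrho(\kappa'd)=\tfrac{\kappa'+1}2\varrho(d)-\tfrac{\kappa'-1}2\varrho(-d)\in\kappa'\mathcal N_k .
\]
It follows that $\kappa'\mathcal G\subseteq\mathcal F+\kappa'\mathcal N_k\subseteq\mathcal F+(\kappa'/2)\mathcal G$. These sets are compact and convex, so subtracting support functions gives $(\kappa'/2)\mathcal G\subseteq\mathcal F$. Therefore
\[
\kappa(\mathcal G+\mathcal N_k)\subseteq\tfrac{3\kappa}2\,\mathcal G\subseteq\mathcal F .
\]
Thus every model successor of $e$ at disturbance level $\kappa$ is a system successor at level $3\kappa$. By induction, every model trajectory under the recovering controller is a system trajectory under that controller. The pair is then $(\kappa,\delta)$-recoverable for the model, and Theorem \ref{thm:time} applies.
\end{proof}

Condition (\ref{eq:dominate}) bounds only the second-order remainder. The model represents the first-order dependence of $g$ on the state and the input exactly.

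\section{Computational Limits of Safety Verification}

We now show that a verification problem can encode a formula of size proportional to $\Gamma$. The construction lets a small disturbance choose an assignment almost deterministically, while a large disturbance can still produce only a positive mixture of assignments. In this section $n_d=q=1$, so $N=T$.

\begin{theorem}[embedding of gap formulas]\label{thm:hard}
There are absolute constants $C$ and $\delta_0>0$ with the following property. Take a gap formula with at most $m$ variables and $m$ clauses, a horizon $T$, and rational numbers $\kappa\ge2$ and $0<\delta\le\delta_0$ with $\Gamma\ge Cm$. In time polynomial in $T$ and the lengths of these data, one can construct a system (\ref{eq:system}) with linear $f,g$ and $\mathcal D=[-1,1]$, bounded boxes $\mathcal X,\mathcal U,\mathcal R$, a terminal controller and a pair $e_0$, such that:
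\begin{enumerate}
\item if the formula is unsatisfiable, $e_0$ is $(\kappa,\delta)$-recoverable;
\item if the formula is satisfiable, $e_0$ is not $(1,0)$-recoverable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} Pad the formula to exactly $m$ variables. Let
\[
\eta=\epsilon_0/8,\quad\delta_0=(\epsilon_0/4)^2,\quad C_1=16\ln^2(1/\eta)/\eta,\quad C_2=2\ln(8/\eta).
\]
Choose an integer $J$ with $\max\{1,\ell/(2C_2m)\}\le J\le1+\ell/(C_2m)$, and let $L=\lfloor T/(mJ)\rfloor$. Since $\Gamma\le T$ and $\ell\le T$, we have $mJ\le T/C+T/C_2\le T$ for $C\ge2$. Hence $L\ge1$ and
\[
J^2L\ge\frac{JT}{2m}\ge\max\Big\{\frac T{2m},\ \frac{T\ell}{4C_2m^2}\Big\}.
\]
The hypothesis $\Gamma\ge Cm$ implies $T/\kappa^2\ge Cm/2$ or $T\ell/\kappa^2\ge C^2m^2/4$. For a large enough absolute constant $C$, either alternative gives
\begin{equation}\label{eq:JL}
J^2L\ge C_1\kappa^2 .
\end{equation}

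\emph{Step 2: an amplifier.} Choose a rational $\theta>0$ with $\eta/4\le\theta^2L\le\eta$. For a block of $L$ consecutive disturbances, define
\[
\psi=(1-\eta)\operatorname{Im}\prod_{l=1}^L(1+{\rm i}\theta d_l/\kappa).
\]
If all $|d_l|\le\kappa$, then
\begin{equation}\label{eq:psi}
|\psi|\le(1-\eta){\rm e}^{\eta/2}\le1-\eta/4 .
\end{equation}
For a constant disturbance $d$, the product has modulus at least one and argument $L\arctan(\theta d/\kappa)$. Also $L\arctan(\theta/\kappa)\ge\sqrt{\eta L}/(4\kappa)$. Hence some constant $d^*\in[0,1]$ produces a value
\[
\psi^*\ge(1-\eta)\sin\phi,\qquad\phi=\min\big\{\pi/2,\ \sqrt{\eta L}/(4\kappa)\big\},
\]
and $-d^*$ produces $-\psi^*$. We claim that
\begin{equation}\label{eq:select}
\Big(\frac{1-\psi^*}{1+\psi^*}\Big)^J\le\eta .
\end{equation}
If $\phi=\pi/2$, this follows from $1-\psi^*\le\eta$. Otherwise $\psi^*\ge\phi/2$, so the left side is at most ${\rm e}^{-2J\psi^*}\le{\rm e}^{-J\phi}$. This is at most $\eta$ by (\ref{eq:JL}).

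\emph{Step 3: the output.} Assign $J$ consecutive blocks to each variable $i$, with amplifier values $\psi_{i,1},\dots,\psi_{i,J}$. Define the positive weights
\[
t_i^\pm=\prod_{j=1}^J\frac{1\pm\psi_{i,j}}2 .
\]
Let $U$ be the expected fraction of violated clauses when each variable $i$ is independently set to true with probability $t_i^+/(t_i^++t_i^-)$. Put
\[
o=\tfrac12\big(U-\epsilon_0/2\big)\prod_{i=1}^m(t_i^++t_i^-).
\]

Suppose that the formula is unsatisfiable and all $|d_k|\le\kappa$. Then $\epsilon_0\le U\le1$. The first factors of $t_i^+$ and $t_i^-$ sum to one, and the other factors lie in $[\eta/8,1]$ by (\ref{eq:psi}). So $(\eta/8)^{J-1}\le t_i^++t_i^-\le1$, and
\[
\tfrac12\ \ge\ o\ \ge\ \tfrac{\epsilon_0}4(\eta/8)^{m(J-1)}\ \ge\ \tfrac{\epsilon_0}4\,{\rm e}^{-\ell/2}\ \ge\ \sqrt{\delta_0\delta}\ \ge\ \delta .
\]

Suppose instead that the formula has a satisfying assignment. Use the disturbance $d^*$ on the blocks of true variables and $-d^*$ on the others. By (\ref{eq:select}), each random variable disagrees with the assignment with probability at most $\eta$. Every clause contains a literal that the assignment makes true, so $U\le\eta<\epsilon_0/2$. Thus $o<0$ for a disturbance sequence in $\mathcal D$.

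\emph{Step 4: realization.} The output $o$ is a linear combination of at most $m+1$ products, one per clause and one for the constant $\epsilon_0/2$. In each product, the factor for variable $i$ is $t_i^+$, $t_i^-$ or $t_i^++t_i^-$.

Six real coordinates compute such a product. For each sign, keep one real register and one complex register. At the start of a block, both hold the running value for that sign. Each step multiplies the complex register by $1+{\rm i}\theta d_k/\kappa$. At the end of the block, the new running value is
\[
\tfrac12\big(\text{real register}\pm(1-\eta)\operatorname{Im}(\text{complex register})\big).
\]
After the $J$ blocks of a variable, take the appropriate running value or the sum of the two, and load it into both signs. All running values start at one.

The operations between blocks and the final linear combination are constant linear maps, which we merge into the preceding step. Padding with identity steps gives a recursion $\xi_{k+1}=(A_k+d_kA_k')\xi_k$ in dimension at most $6(m+1)$, with $o$ a coordinate of $\xi_T$.

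To remove the time dependence, use the state $x=(x^{(0)},\dots,x^{(T)})$ and the update
\[
x^{(0)}\leftarrow0,\qquad x^{(k+1)}\leftarrow(A_k+dA_k')x^{(k)}\quad(0\le k<T),
\]
starting from $\bar x=(\xi_0,0,\dots,0)$. The input has no effect, and we take $\mathcal U=[-1,1]$ and $\bar u=0$.

Choose $B\ge2$ so that every product of update matrices with $|d|\le\kappa$ has infinity-norm at most $B/2$. Products of more than $T$ factors vanish, so $B$ can be chosen with polynomial encoding length. Let
\[
\mathcal X=\{\|x\|_\infty\le B^2\},\qquad\mathcal R=\{\|x\|_\infty\le B,\ 0\le o\le1\},
\]
where $o$ denotes the output coordinate of $x^{(T)}$. The zero input is a terminal controller.

Scale each inequality by the width of its defining interval. With zero inputs and $|d_k|\le\kappa$, all slacks other than $o$ and $1-o$ are at least $1/4$. Both claims now follow from Step 3.
\end{proof}

\begin{corollary}[optimal exponents]\label{cor:exp}
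Fix $n_d\ge1$ and rational numbers $\alpha\ge0$ and $0\le\beta\le1$. Let
\[
\kappa=2\lceil T^\alpha\rceil,\qquad\delta=\delta_02^{-\lfloor T^\beta\rfloor},\qquad\gamma=\max\Big\{1-2\alpha,\ \frac{1+\beta}2-\alpha\Big\}.
\]
Consider deterministic sound tests that accept all $(\kappa,\delta)$-recoverable pairs of systems with affine $f,g$, where $T$ is given in unary.
\begin{enumerate}
\item If $\alpha\ge(1+\beta)/2$, such a test runs in polynomial time.
\item If $\alpha<(1+\beta)/2$, such a test runs in time $\mathsf L^{O(1)}\exp(O(T^\gamma\log T))$. None runs in polynomial time unless ${\rm P}={\rm NP}$. Under ETH, none runs in time $\mathsf L^{O(1)}\exp(O(T^{\gamma'}))$ for any $\gamma'<\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\ell=\Theta(T^\beta)$ and $\Gamma=\Theta(T^\gamma)$, and $\gamma\le0$ exactly when $\alpha\ge(1+\beta)/2$. Theorems \ref{thm:sound} and \ref{thm:time} give the upper bounds.

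Suppose that $\gamma>0$. Given a formula with $M$ clauses, Lemma \ref{lem:pcp} yields a gap formula of size $m=M(\log M)^{O(1)}$. Apply Theorem \ref{thm:hard} with a suitable $T=\Theta(m^{1/\gamma})$, adding unused disturbance components if $n_d>1$. The instance has size polynomial in $M$, and the test accepts it exactly when the formula is unsatisfiable. A polynomial-time test would give ${\rm P}={\rm NP}$. A test with exponent $\gamma'<\gamma$ would decide satisfiability in time $M^{O(1)}\exp(O(m^{\gamma'/\gamma}))=2^{o(M)}$.
\end{proof}

\section{Analytical Example}\label{sec:example}

The SOCP of \cite{li} has no guarantee of the above kind for any finite $\kappa$. Fix $T\ge1$ and $\kappa\ge2$. Consider three states, an input $u\in[-1,1]$ with no effect, and
\[
(x^1,x^2,x^3)^+=(x^3d,\ x^3d,\ 0),\qquad|d|\le1,\qquad\bar x=(0,0,1),\quad\bar u=0,
\]
where superscripts index coordinates. Let
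\[
\mathcal X=\mathcal R=\{|x^1-x^2|\le1,\ |x^1+x^2|\le4\kappa,\ |x^3|\le1\}.
\]
This set is invariant for $|d|\le\kappa$. From time one onward, we have $x^1=x^2$, $|x^1+x^2|\le2\kappa$ and $x^3=0$. With each inequality scaled by the width of its interval, the pair is $(\kappa,1/4)$-recoverable.

The SOCP must enclose the first disturbance term $(d,d,0)$ in an axis-aligned box. That box contains $(1,-1,0)$, which violates the state constraint, so the SOCP rejects the pair for every $\kappa$. By Theorem \ref{thm:complete}, the lowest level $r=2$ of our hierarchy certifies it whenever $\kappa\ge7\sqrt{T\ln4}$.

\section{Conclusion}

We have added a converse to the safety guarantee of the predictive filter of Li et al. For affine $f$ and $g$, bounded polytopic constraints and box disturbances, a hierarchy of semidefinite tests competes with every causal controller, up to a disturbance factor $\kappa$ and a margin $\delta$. Its cost is governed by $\Gamma=N/\kappa^2+\sqrt{N\ell}/\kappa$. For fixed $n_d$ and small margins, the resulting powers of the horizon are optimal under ETH. For nonlinear systems the converse is local and requires (\ref{eq:dominate}). The running-time bound relies on the ellipsoid method, and we have not evaluated the test numerically. Removing the logarithmic factors between the upper and lower bounds remains open.

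\end{document}
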